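\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\St}{\mathcal{S}}

\begin{document}

\title{Correlated sympathy shocks and the marriage market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does it matter whether sympathy shocks are logit when they are small? Dupuy and Galichon (2014) conjectured that it matters little, both for the market outcome and for the identification of the joint utility. We settle both parts for bilinear utilities, attributes with positive densities on compact convex sets, and separable shocks independent of the agent's own attributes. For a nonzero affinity matrix, every stable matching of the market without shocks is a limit of unique equilibria as the shocks vanish. The outcome is therefore robust if and only if the matrix has full rank. The logit estimate is robust, uniformly in the true matrix, if and only if the two populations do not share a copula-like structure, a condition which holds generically. With standard normal attributes, a single-index utility with normal random tastes reproduces exactly any logit matching whose affinity matrix is invertible with distinct singular values.
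\end{abstract}

\maketitle

\section{Introduction}

Spouses resemble each other in many respects. This may reflect complementarities between many attributes, or a single complementarity in the tradition of Becker (1973). Dupuy and Galichon (2014, hereafter DG) proposed a way to tell the two apart. They extended the logit model of Choo and Siow (2006) to continuous attributes and estimated the affinity matrix $A$ of a joint utility $x'Ay$. Their Saliency Analysis reads the relevant indices, and their number, from the singular value decomposition of this matrix. In Dutch data they found ten dimensions of sorting.

The method requires that a man's sympathy shocks be independent across women with different attributes. This excludes, for instance, an unobserved taste for height. DG point out the limitation in their Section 2.2. They conjecture that when heterogeneity is small, misspecifying the shocks has little effect on the market outcome and on the identification of the joint utility. Their statement is informal. We read it as a claim about limits as heterogeneity vanishes, and we find necessary and sufficient conditions for each of its two parts. Unless stated otherwise, attributes have positive densities on compact convex sets. Shocks are always separable and independent of the agent's own attributes.

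The literature has approached the question from three sides. Chen and Fang (2019) and Dupuy, Galichon and Sun (2019) refine inference on the rank of $A$ within the logit model. With finitely many types, Galichon and Salani\'e (2022) allow any known distribution of shocks, Gualdani and Sinha (2023) compute identified sets when it is unknown, and Chiappori, Nguyen and Salani\'e (2026) study departures from separability.\footnote{Diamond and Agarwal (2017) prove a non-identification result in a different model, where matching is perfectly assortative on latent indices.} The closest work is Peyr\'e, Poon and Tron (2026), whose data come from a market without heterogeneity. For smooth one-to-one matchings, they show that $A$ is identified up to scale if the Hessians of the equilibrium payoff span the symmetric matrices. They also show that small perturbations enforce this condition, prove stability and convergence rates under it, and note that Gaussian populations are degenerate. Their condition is a sufficient one. It does not cover matrices of deficient rank, which are the null hypotheses of Saliency Analysis.

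Our results are of three kinds.

First, regarding the market outcome, we determine all the limits of equilibria as heterogeneity vanishes. If $A\neq0$, they are exactly the stable matchings of the market without heterogeneity (Theorem~\ref{t:outcome}). The outcome is thus robust when $A$ has full rank. Otherwise, arbitrarily small tastes can produce any coupling of the attributes that do not enter the joint utility, given the indices that do. Such a result would be easy if tastes could depend on the agent's own attributes, since they would then perturb the joint utility directly.\footnote{Carlier, Galichon and Santambrogio (2010) study selection by perturbations of the joint utility. Theorem~\ref{t:outcome} is closer in spirit to the result of Weinstein and Yildiz (2007) that any rationalizable action can be selected by a perturbation of beliefs.} Our tastes cannot, and when $A=0$ they generate no sorting at all.

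Second, regarding identification, we show that the normalized logit estimate converges to the truth, uniformly over shocks and over matrices of all ranks, if and only if the populations do not \emph{split} (Theorem~\ref{t:estimator}). With two attributes on each side, splitting means that men and women have the same copula in some linear coordinates. Generic populations do not split, but identical populations with at least two attributes do. Under additional regularity the error is at most of the order of the square root of the size of the shocks, and an example shows that no estimator can improve this exponent locally uniformly (Theorem~\ref{t:rate}).

Third, regarding the number of dimensions, we let the shocks have any size. Every matching can then be approximated by equilibria of single-index markets, if the indices are allowed to be nonlinear (Theorem~\ref{t:index}). With standard normal attributes, linear indices and normal random tastes reproduce exactly any logit matching whose affinity matrix is invertible with distinct singular values (Theorem~\ref{t:gauss}).

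Section~\ref{s:model} sets up the model. Sections~\ref{s:outcome}, \ref{s:estim} and~\ref{s:dim} take the three topics in turn, and Section~\ref{s:disc} discusses the scope of the results. Proofs are in the Appendix.

\section{The model with correlated shocks}\label{s:model}

\subsection{The market without heterogeneity}

Men have attributes $x\in\R^{d_x}$ with distribution $P$, and women have attributes $y\in\R^{d_y}$ with distribution $Q$. The following assumption is maintained except in Theorem~\ref{t:gauss}.

\begin{assumption}\label{a:1}
$P$ and $Q$ are centered. They have densities which are positive almost everywhere on compact convex sets $\X$ and $\Y$, and zero elsewhere.
\end{assumption}

A \emph{matching} is a distribution $\pi$ with marginals $P$ and $Q$. Limits of matchings are weak limits. A matching is \emph{stable} for a joint utility $\Phi$ if it maximizes $\E_\pi[\Phi(X,Y)]$. For $\Phi_A(x,y)=x'Ay$, let $\St(A)$ be the set of stable matchings, and write
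\[
\Sigma_\pi=\E_\pi[XY'],\quad \W_0(A)=\max_\pi\langle A,\Sigma_\pi\rangle,\quad \ell_A(\pi)=\W_0(A)-\langle A,\Sigma_\pi\rangle .
\]
Matrices carry the Frobenius inner product and norm.

If $A$ has rank $r\ge1$, write $A=L'N$, where $L$ and $N$ have $r$ linearly independent rows. The \emph{indices} $s=LX$ and $t=NY$ have distributions $\mu$ and $\nu$ which again satisfy Assumption~\ref{a:1}. By Brenier (1991), there is an almost everywhere unique gradient of a convex function $T=\nabla\varphi$ that maps $\mu$ to $\nu$. This \emph{Brenier map} is almost everywhere invertible, and
\begin{equation}\label{e:brenier}
\pi\in\St(A)\iff t=T(s)\quad\pi\text{-almost surely.}
\end{equation}
In particular, under a stable matching $AY$ is a function of $X$, and $A'X$ is a function of $Y$.

\subsection{Adding correlated tastes}

Each man draws a latent type $\omega$, independently of his attributes, which gives him a taste $\xi(\omega,y)$ for women with attributes $y$. Each woman likewise draws $\eta$, independently of her attributes, and has a taste $\zeta(\eta,x)$. Latent types lie in Polish spaces and tastes are measurable. To these tastes we add the continuous logit shocks of DG, with scale $\sigma/2\ge0$. A \emph{market} consists of $\Phi$, the distributions of the latent types, the tastes, and $\sigma$. The \emph{size} of its heterogeneity is
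\[
\tau=\sigma+\E\sup_y|\xi(\omega,y)|+\E\sup_x|\zeta(\eta,x)|<\infty .
\]
The market is \emph{mixed logit} if $\sigma>0$. The model of DG is the case $\xi=\zeta=0$.

As in DG and in Galichon and Salani\'e (2022), equilibrium is characterized by the maximization of the social gain, and we take this as the definition. An \emph{equilibrium} is the $(X,Y)$-marginal of a maximizer of
\begin{equation}\label{e:gain}
\E[\Phi(X,Y)+\xi(\omega,Y)+\zeta(\eta,X)]-\frac\sigma2\big[I(X,\omega;Y)+I(X;Y,\eta)\big]
\end{equation}
over the couplings of the men $(X,\omega)$ with the women $(Y,\eta)$. Here $I$ denotes mutual information. The objective depends only on the distributions of $(X,\omega,Y)$ and $(X,Y,\eta)$, and any two such distributions which agree on $(X,Y)$ can be glued together.

The information terms are relative entropies with respect to fixed product measures. They are strictly convex, and their sublevel sets are weakly compact in $L^1$. Hence a mixed logit market has exactly one equilibrium, and it has a density. If $\Phi=0$, this equilibrium is $P\otimes Q$ whatever the tastes. Indeed, making $(\omega,Y)$ independent of $(\eta,X)$ preserves expected tastes and does not increase either information term.

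\subsection{The logit estimate}

Let $\W_1(B)=\max_\pi\{\langle B,\Sigma_\pi\rangle-I(X;Y)\}$, and let $\pi^B$ be the maximizer, which is the logit matching. The function $\W_1$ is strictly convex with gradient $\Sigma_{\pi^B}$ (DG, Section 3.2 and Lemma 3). An analyst who observes $\pi$ and follows DG computes
\[
B(\pi)=\arg\min_B\{\W_1(B)-\langle B,\Sigma_\pi\rangle\},\qquad \hat A(\pi)=B(\pi)/\|B(\pi)\| .
\]
We work in the population, so that all error comes from misspecification. Appendix~\ref{s:lemmas} checks that $B(\pi)$ exists when $\pi$ has a density. If $B(\pi)=0$, we let $\hat A(\pi)$ be any matrix of norm one.

\section{The market outcome}\label{s:outcome}

\begin{theorem}\label{t:outcome}
Under Assumption~\ref{a:1}, let $A\ne0$.

(i) A matching is the limit of the equilibria of a sequence of mixed logit markets with joint utility $\Phi_A$ and sizes tending to zero if and only if it belongs to $\St(A)$.

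(ii) The limit is the same for all such sequences if and only if $A$ has rank $\min(d_x,d_y)$.
\end{theorem}

By (\ref{e:brenier}), stability determines how the indices are matched and nothing else. Logit shocks make the remaining attributes of spouses independent given the indices. Part (i) says that any other resolution of this indeterminacy can be obtained from shocks which are just as small, and which also yield a unique equilibrium.

\begin{example}
Let the attributes be education and height, uniformly distributed on a square on both sides, and let $\Phi=x_1y_1$. The logit model predicts that spouses' heights are independent. By Theorem~\ref{t:outcome}, any copula between heights arises in the limit, including perfect positive and perfect negative sorting.

The mechanism is as follows. Each agent slightly prefers a randomly drawn set of partners. Each set consists of thin strips along which education is almost constant, but rises very slightly with height. The competition for education, carried out within these sets, then sorts heights. Reversing the slope on one side reverses the sorting. The sets cover the population evenly, so education and height remain independent overall.
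\end{example}

\section{Identification of the affinity matrix}\label{s:estim}

\subsection{A necessary and sufficient condition}

Let $e(\tau)$ be the supremum of $\|\hat A(\pi)-A\|$ over all $A$ of norm one, and over the equilibria $\pi$ of all mixed logit markets with joint utility $\Phi_A$ and size at most $\tau$. Whether $e(\tau)$ tends to zero turns out to depend on the following property of the marginals.

\begin{definition}
The populations \emph{split} if there are $r_1,r_2\ge1$ and linear maps $L=(L_1,L_2)$ from $\R^{d_x}$ onto $\R^{r_1}\times\R^{r_2}$ and $N=(N_1,N_2)$ from $\R^{d_y}$ onto $\R^{r_1}\times\R^{r_2}$ such that
\[
\big(T_1(L_1X),\,T_2(L_2X)\big)\ \text{ has the distribution of }\ (N_1Y,N_2Y),
\]
where $T_k$ is the Brenier map from $L_kX$ to $N_kY$.
\end{definition}

In words, the market for these indices clears when each of the two groups is matched without regard to the other. If $r_1=r_2=1$, this says that $LX$ and $NY$ have the same copula.\footnote{It is classical that a common copula makes the coordinatewise matching optimal; see Cuesta-Albertos, R\"uschendorf and Tuero-D\'iaz (1993). Theorem~\ref{t:estimator} shows that the block version of this property is the only obstacle to robustness.}

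\begin{theorem}\label{t:estimator}
Under Assumption~\ref{a:1}, the following holds.

(i) Let $A\neq0$. Along any sequence of mixed logit markets with joint utility $\Phi_A$ and sizes tending to zero, every limit point of $\hat A$ shares a stable matching with $A$.

(ii) These statements are equivalent:
\begin{itemize}
\item[(a)] $e(\tau)\to0$ as $\tau\to0$;
\item[(b)] no two distinct matrices of norm one share a stable matching;
\item[(c)] the populations do not split.
\end{itemize}

(iii) Among the pairs of probability densities on $\X$ and $\Y$, with the $L^1$ distance, those which are positive almost everywhere and do not split contain a dense $G_\delta$ set.
\end{theorem}

Centering is immaterial in (iii), as splitting is invariant under translations. No smoothness and no rank condition is needed in the theorem. For generic populations the shares reported by Saliency Analysis therefore converge to the true ones, even in those cases where the market outcome is not robust.

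When the populations split, the proof gives a single family of matchings which is approached under all the matrices $\theta L_1'N_1+(1-\theta)L_2'N_2$, $0<\theta<1$. The failure thus reflects a lack of information in the data.

\begin{example}
If $P=Q$ and there are at least two attributes, the populations split, with $L=N$ and both maps equal to the identity. If $P$ and $Q$ are uniform on convex bodies in the plane, splitting forces $\dot T_1(s_1)\dot T_2(s_2)$ to be constant, so that both maps are affine. These populations therefore split if and only if the two bodies are affinely equivalent. The logit estimate is robust for a disk and a square, and it is not robust for two disks.
\end{example}

\subsection{The order of the error}

\begin{theorem}\label{t:rate}
Under Assumption~\ref{a:1}, let $d_x=d_y=d$, and let the densities be bounded above and away from zero on their supports. Let $A$ be invertible and of norm one. Assume that its stable matching is given by a bi-Lipschitz map, and is stable for no other matrix of norm one.

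(i) There is a constant $K$, depending only on $P$, $Q$ and $A$, such that
\[
\|\hat A(\pi)-A\|\le K\sqrt\tau
\]
whenever $\pi$ has a density and is an equilibrium of a market with joint utility $\Phi_A$ and size $\tau$.

(ii) For each $d\ge2$ there are $P,Q,A$ satisfying these hypotheses, a constant $c>0$, and a sequence of tastes, with $\sigma=0$ and positive sizes $\tau_n\to0$, such that the equilibrium under the $n$-th tastes is unique, has a density, and is the same for all affinity matrices within $c\sqrt{\tau_n}$ of $A$.
\end{theorem}

In the markets of part (ii), every estimator has an error of order at least $\sqrt{\tau_n}$ at some matrix near $A$. The last step in the proof of (i) is a version of the quadratic growth property of Peyr\'e, Poon and Tron (2026), which we derive directly.

\section{The number of sorting dimensions}\label{s:dim}

We now drop the requirement that heterogeneity be small. Call a matching \emph{attainable} for $\Phi$ if it is a limit of equilibria of mixed logit markets with joint utility $\Phi$.

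\begin{theorem}\label{t:index}
Under Assumption~\ref{a:1}, the following holds.

(i) Let $s(X)$ and $t(Y)$ be bounded scalar indices with atomless distributions. Suppose that under $\pi$, $X$ and $Y$ are independent given a latent variable $w$. Suppose also that the conditional distributions of $s(X)$ and $t(Y)$ depend on $w$ only through a scalar $z(w)$, and are both stochastically nondecreasing in it. Then $\pi$ is attainable for $\Phi(x,y)=s(x)t(y)$.

(ii) Every matching is a limit of equilibria of mixed logit markets with joint utilities $s_n(x_1)t_n(y_1)$, where $s_n$ and $t_n$ are bounded measurable functions of the first attributes.
\end{theorem}

To illustrate (i), let $\Phi=x_1y_1$, and let the first attribute be independent of the others in each population. Let $w$ consist of the other attributes of both spouses, coupled in any way, and let $z$ be constant. We obtain an attainable matching with no sorting on the only attribute that matters, and arbitrary sorting on all the others.

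Part (ii) has a statistical consequence. Suppose that a sample of couples is recorded with finite precision, however fine. By Lemma~\ref{l:cont} below, the distribution of the data converges along the approximating sequence. Hence, if tastes and index functions are unrestricted, no test of the single-index hypothesis has power greater than its size against any matching.

The tastes used so far are irregular. In the Gaussian market, whose logit version is solved in Bojilov and Galichon (2016), the simplest correlated tastes suffice and no limit is needed. Equilibrium is still defined by (\ref{e:gain}).

\begin{theorem}\label{t:gauss}
Let $P=Q=\mathcal N(0,I_d)$. Let $B=U'\Lambda V$ be the singular value decomposition of an invertible matrix with distinct singular values, and let $a\in\R^d$ have no zero entry.

(i) For every small enough $\sigma\ge0$, there are normal vectors $\omega$ and $\eta$ such that $\pi^B$ is the unique equilibrium of the market with
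\[
\Phi(x,y)=(a'Ux)(a'Vy),\qquad \xi(\omega,y)=\omega'y,\qquad \zeta(\eta,x)=\eta'x .
\]

(ii) If $B$ is replaced by $\beta B$ with $\beta\to\infty$, then $\Phi$ is unchanged, while $\sigma$ and the variances of $\omega$ and $\eta$ can be taken to tend to zero.
\end{theorem}

In (ii) the true matrix has rank one and heterogeneity vanishes, yet the estimate remains equal to the full-rank matrix $B/\|B\|$. The logit model fits these data perfectly, so no specification test can detect the error.

\begin{example}
Let $B=\mathrm{diag}(15/16,\,5/24)$, so that the correlations between spouses are $0.6$ and $0.2$. Saliency Analysis finds two pairs of indices, with shares $9/11$ and $2/11$. The same matching is generated by $\Phi=(x_1+x_2)(y_1+y_2)$. The two taste coefficients of an agent are then strongly correlated, at about $0.99$ when $\sigma=0$.
\end{example}

\section{Summary and Discussion}\label{s:disc}

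The two parts of the conjecture of DG have different answers. Under Assumption~\ref{a:1}, the robustness of the outcome depends only on the rank of the affinity matrix, and the uniform robustness of the estimate depends only on the populations.

The ten shares reported by DG are distinct and positive, so Theorem~\ref{t:gauss} applies to a standard normal market with their estimated matrix. Their attributes are not standard normal, and we do not claim that sorting in their data is one-dimensional. The results show that inference on the rank needs either restrictions on the correlation of tastes, or information of the kind used in Theorem~\ref{t:estimator}. Even then, Theorem~\ref{t:estimator} concerns the limit of the estimate. It does not validate an exact rank test at a fixed level of heterogeneity.

Two questions are left open. One is to find the exact set of limits of $\hat A$, for a given $A$, when the populations split. The other is how much of Theorem~\ref{t:outcome} survives when tastes must be linear in the partner's attributes.

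\appendix
\section{Proofs}

The letters $K$ and $c$ denote positive constants which may change from line to line. We use three standard facts about continuous joint utilities on compact sets (Villani, 2009, Theorems 5.10 and 5.20). There are continuous payoffs with $\alpha(x)+\beta(y)\ge\Phi(x,y)$ such that a matching is stable if and only if equality holds almost surely. The support of a stable matching is cyclically monotone, meaning that no permutation of finitely many of its couples raises their total utility. Limits of stable matchings along converging marginals are stable. Distances between distributions are Wasserstein distances of order one, unless stated otherwise.

\subsection{Useful lemmas}\label{s:lemmas}

\begin{lemma}\label{l:cont}
(i) On the set of couplings of two fixed distributions, the map $\pi\mapsto\int f(x)g(y)\,d\pi$ is weakly continuous for all bounded measurable $f$ and $g$.

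(ii) Let $\Phi$ be continuous on compact supports. Suppose that the latent types are finitely many with bounded tastes, or range over compact sets with continuous tastes. Then every limit point of the equilibria as $\sigma\downarrow0$ is an equilibrium for $\sigma=0$.
\end{lemma}

\begin{proof}
For (i), approximate $f$ and $g$ in $L^1$ of the marginals by continuous functions with the same bounds. The error is uniform in $\pi$.

In (ii), it follows that the expectation in (\ref{e:gain}) is continuous on the compact feasible set. The information terms are nonnegative, so it suffices that they be finite on a dense subset. Given a feasible coupling, partition each side into finitely many small cells, and make the spouses independent within each pair of cells, each drawn from the population restricted to the cell. The new coupling is feasible and close to the old one. Its information terms are at most the logarithm of the number of cells.
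\end{proof}

The next estimate is of a type known in entropic transport; see Carlier, Pegon and Tamanini (2023) and Eckstein and Nutz (2024).

\begin{lemma}\label{l:log}
There is $K$ such that, for all $B$,
\[
\W_1(B)\ge\W_0(B)-\tfrac{d_x}2\log(1+\|B\|)-K .
\]
\end{lemma}

\begin{proof}
Write $B=\beta\bar B$ with $\beta\ge0$ and $\|\bar B\|=1$. Draw $(X,Y)$ from a matching in $\St(B)$ and let $Z=X+\bar BY$. Cover the range of $Z$ with at most $K(1+\beta)^{d_x/2}$ disjoint cubes of side $(1+\beta)^{-1/2}$. Let $(\tilde X,\tilde Y,\tilde Z)$ be a conditionally independent copy given the cube. Then $I(X;\tilde Y)$ is at most the logarithm of the number of cubes. The loss $\ell_B$ of the matching $(X,\tilde Y)$ is
\[
\tfrac\beta2\E[(X-\tilde X)'\bar B(Y-\tilde Y)]\le\tfrac\beta8\E|Z-\tilde Z|^2\le d_x/8 .\qedhere
\]
\end{proof}

We record two consequences. First, compare an equilibrium $\pi$ for $\Phi_A$ with the coupling in which $(X,Y)\sim\pi^{A/\sigma}$ and the latent types are independent of everything else. Both information terms in (\ref{e:gain}) are at least $I(X;Y)$, so
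\begin{equation}\label{e:loss}
\ell_A(\pi)+\sigma I_\pi(X;Y)\le2\tau+\sigma\Big[\tfrac{d_x}2\log(1+\|A\|/\sigma)+K\Big].
\end{equation}
For $\sigma=0$, comparison with a stable matching gives $\ell_A(\pi)\le2\tau$. Thus the loss vanishes with $\tau$, uniformly over bounded sets of matrices.

Second, let $\mathcal C$ be the compact convex set of all $\Sigma_\pi$. Its support function is $\W_0$. A matching with a density is stable for no $B\ne0$, by (\ref{e:brenier}), so its cross-covariance is interior to $\mathcal C$. In particular $0$ is interior. For interior $\Sigma$, Lemma~\ref{l:log} shows that $\W_1(B)-\langle B,\Sigma\rangle$ is coercive, locally uniformly in $\Sigma$. Its minimizer therefore exists, is unique, and is continuous in $\Sigma$.

The following lemma is our main tool for constructing equilibria.

\begin{lemma}\label{l:mix}
Let $P$ and $Q$ be atomless with compact supports, and let $\Phi$ be continuous. Let $\tilde P$ and $\tilde Q$ be independent random probability measures with means $P$ and $Q$. Suppose that on an event $E$, the populations $(\tilde P,\tilde Q)$ have a unique stable matching $\tilde\pi$.

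(i) Some attainable matching dominates the measure $\E[1_E\tilde\pi]$.

(ii) Let Assumption~\ref{a:1} hold, and let $\Phi=\Phi_A$ with $A=L'N\neq0$. For every $\tau>0$ there is $\varepsilon>0$, not depending on $(\tilde P,\tilde Q)$, with the following property. If the index distributions under $\tilde P$ and $\tilde Q$ are almost surely within $\varepsilon$ of $\mu$ and $\nu$, then markets of size at most $\tau$ suffice in (i).
\end{lemma}

\begin{proof}
\textbf{Step 1.} We first build tastes which divide the market into submarkets. Take finite partitions $(\X_k)$ and $(\Y_l)$ of the supports, with positive masses $p_k$ and $q_l$ and conditional distributions $P_k$ and $Q_l$. Write $k(x)$ and $l(y)$ for the labels of $x$ and $y$. Let $(\alpha_{kl},\beta_{kl})$ be payoffs for $(P_k,Q_l)$, satisfying $\alpha_{kl}+\beta_{kl}\ge\Phi$ on the whole of $\X\times\Y$. Choose $\kappa$ larger than the uniform distance between any two of the $\alpha_{kl}$. A man draws $\omega=l$ with probability $q_l$, a woman draws $\eta=k$ with probability $p_k$, and
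\[
\xi(l,y)=-\kappa1\{y\notin\Y_l\},\qquad\zeta(k,x)=-\kappa1\{x\notin\X_k\}.
\]
Put $u(x,l)=\alpha_{k(x)l}(x)$ and $v(y,k)=\beta_{kl(y)}(y)$. Then
\begin{align*}
u(x,l)+v(y,k)&\ge\Phi(x,y)+\alpha_{k(x)l}(x)-\alpha_{kl(y)}(x)\\
&\ge\Phi(x,y)+\xi(l,y)+\zeta(k,x),
\end{align*}
and the second inequality is strict unless $k=k(x)$ and $l=l(y)$.

Draw $(k,l)$ with probability $p_kq_l$, draw $(X,Y)$ from a stable matching of $(P_k,Q_l)$, and set $\omega=l$ and $\eta=k$. This coupling is feasible and achieves equality. Hence for $\sigma=0$ every maximizer of (\ref{e:gain}) achieves equality almost surely. Under a maximizer, the event $\{X\in\X_k,Y\in\Y_l\}$ therefore coincides with $\{X\in\X_k,\omega=l\}$ and with $\{\eta=k,Y\in\Y_l\}$. So every equilibrium has the form
\begin{equation}\label{e:sub}
\textstyle\sum_{k,l}p_kq_l\,\pi_{kl},\qquad\pi_{kl}\text{ stable for }(P_k,Q_l).
\end{equation}
By Lemma~\ref{l:cont}(ii), some matching of this form is attainable, with sizes at most $3\kappa$.

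\textbf{Step 2.} We now choose the partitions, by a purification argument in the manner of Dvoretzky, Wald and Wolfowitz (1951). Fix $m$. Divide the compact set of distributions on $\X$ into finitely many Borel classes of diameter at most $1/m$. Let $\tilde k$ be the class of $\tilde P$, let $p_k=\Pr(\tilde k=k)$, and discard the null classes. The measures $\bar P_k=\E[\tilde P\mid\tilde k=k]$ satisfy $\sum p_k\bar P_k=P$.

Divide $\X$ into finitely many cells $C$ of diameter at most $1/m$. Since $P$ is atomless, each $C$ can be cut into pieces of masses $p_k\bar P_k(C)$. Let $\X_k$ be the union of the $k$-th pieces. Then $P_{\tilde k}$ is within $2/m$ of $\tilde P$. Proceed likewise for women.

By independence, the matching (\ref{e:sub}) equals $\E[\pi_{\tilde k\tilde l}]$. On $E$, the matching $\pi_{\tilde k\tilde l}$ converges to $\tilde\pi$ as $m\to\infty$. Any limit point of $\E[\pi_{\tilde k\tilde l}]$ is attainable, and it dominates $\E[1_E\tilde\pi]$ by Fatou's lemma. This proves (i).

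\textbf{Step 3.} In (ii) we may take $\alpha_{kl}(x)=\varphi_{kl}(Lx)$ and $\beta_{kl}(y)=\max_{s\in L\X}\{s'Ny-\varphi_{kl}(s)\}$, where $\varphi_{kl}$ is convex, vanishes at $0$, and has Lipschitz constant at most $\max_\Y|Ny|$. These functions form a relatively compact family on $L\X$. When the index distributions converge to $(\mu,\nu)$, any uniform limit of such functions is a payoff for $(\mu,\nu)$. Its gradient therefore equals $T$ almost everywhere on the convex body $L\X$, which determines it. Hence all the $\alpha_{kl}$ are uniformly close to one another if $\varepsilon$ is small and $m$ is large, and we can take $\kappa=\tau/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:outcome}}

(i) Limits are stable by (\ref{e:loss}). Conversely, fix $\pi\in\St(A)$ and $\tau>0$. It suffices to show that $\pi$ is a limit of equilibria of mixed logit markets of size at most $\tau$. Step 1 defines random populations, Step 2 finds their stable matching, and Step 3 passes to the limit.

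\textbf{Step 1.} Under $\pi$ we have $t=T(s)$ with $T$ invertible. We can therefore write
\[
(X,Y)=(\chi(s,b),\,\upsilon(t,b))
\]
for measurable $\chi$ and $\upsilon$, where $b$ is uniform on $[0,1]$ and independent of $s$. Almost everywhere, $L\chi(s,b)=s$ and $N\upsilon(t,b)=t$.

Partition $L\X$ into $n$ sets of $\mu$-mass $1/n$ whose average diameter tends to zero with $n$. For this, cut each cube of a fine grid into pieces of mass $1/n$, pool the remainders, and cut them likewise. Let $\mu_1,\dots,\mu_n$ be the conditional distributions on these sets, and define $\nu_1,\dots,\nu_n$ in the same way. Draw $s_k\sim\mu_k$ and $t_l\sim\nu_l$, all independently.

For $a\ge0$, define $s_k(a)$ as follows. Keep the last $r-1$ coordinates of $s_k$. Take the conditional rank of the first coordinate under $\mu_k$ given the others, add $a$ modulo one, and apply the conditional quantile function. Then $s_k(a)\sim\mu_k$ for every $a$. The conditional distributions are atomless, so their quantile functions are strictly increasing, and continuous outside a countable set. Almost surely, then, the first coordinate of $s_k(a)$ is strictly increasing for small $a$, and $s_k(a)\to s_k$ as $a\downarrow0$. Define $t_l(a)$ likewise.

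Fix $\delta>0$. Given the draws, let $\tilde P$ be the distribution of $\chi(s_k(\delta b),b)$ and $\tilde Q$ that of $\upsilon(t_l(\delta b),b)$, with $k$, $l$ and $b$ uniform and independent. These random measures are independent, with means $P$ and $Q$. Almost surely their index distributions give mass $1/n$ to each set of the partitions. Hence the condition of Lemma~\ref{l:mix}(ii) holds for large $n$, whatever $\delta$.

\textbf{Step 2.} Almost surely the $s_k$ are distinct, the $t_l$ are distinct, and a single permutation $\rho$ maximizes $\sum_ks_k't_{\rho(k)}$. Indeed, a tie is the vanishing of a nonzero polynomial in variables which have a density. Call the closure of $\{s_k(\delta b):0\le b\le1\}$ the $k$-th cluster of men, and similarly for women. Let $E$ be the event that:
\begin{itemize}
\item on each side, the clusters are disjoint and the first coordinate is strictly increasing in $b$ along each of them;
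\item for any choice of one point in each cluster, $\rho$ is the only optimal permutation.
\end{itemize}
Then $\Pr(E)\to1$ as $\delta\to0$.

On $E$, consider a stable matching of $(\tilde P,\tilde Q)$. The masses of the pairs of clusters, multiplied by $n$, form a doubly stochastic matrix. If this is not the matrix of $\rho$, then by Birkhoff's theorem its support contains another permutation. We could then pick $n$ couples in the support of the matching, arranged according to that permutation, and improve on them by using $\rho$. This contradicts cyclical monotonicity. So cluster $k$ is matched with cluster $\rho(k)$.

Within this pair of clusters only the first coordinates of the indices vary. They must be matched in increasing order, so spouses have the same $b$. As the index of an agent determines the cluster and $b$, it determines all the attributes. The stable matching is therefore unique. It is the distribution $\tilde\pi$ of
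\begin{equation}\label{e:tilde}
\big(\chi(s_k(\delta b),b),\ \upsilon(t_{\rho(k)}(\delta b),b)\big),\qquad k,b\text{ uniform.}
\end{equation}

\textbf{Step 3.} Define $\tilde\pi$ by (\ref{e:tilde}) outside $E$ as well. By Lemma~\ref{l:mix}, $\E[\tilde\pi]$ is within $1-\Pr(E)$ in total variation of a limit of equilibria of size at most $\tau$. It remains to show that $\E[\tilde\pi]\to\pi$ when $\delta\to0$ and then $n\to\infty$.

For fixed $b$ and uniform $k$, the distribution $\gamma_b^{n,\delta}$ of $(s_k(\delta b),t_{\rho(k)}(\delta b))$ is a coupling of $\mu$ and $\nu$. As $\delta\to0$ it converges to the distribution $\gamma^n$ of $(s_k,t_{\rho(k)})$. Now $\int s't\,d\gamma^n$ is the expected optimal value between two empirical distributions which converge to $\mu$ and $\nu$, uniformly in the draws. So every limit point of $\gamma^n$ is optimal, and $\gamma^n$ converges to the distribution of $(s,T(s))$. For bounded measurable $f$ and $g$, Lemma~\ref{l:cont}(i) and dominated convergence now give
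\[
\int_0^1\!\!\int f(\chi(s,b))\,g(\upsilon(t,b))\,d\gamma_b^{n,\delta}\,db\ \longrightarrow\ \E_\pi[f(X)g(Y)] .
\]
This proves (i).

(ii) If $r=d_y$, then (\ref{e:brenier}) determines $Y$ from $X$. If $r=d_x$, it determines $X$ from $Y$. In both cases $\St(A)$ is a single point. Otherwise $P(\cdot\mid s)$ and $Q(\cdot\mid t=T(s))$ are atomless and can be coupled in more than one way. \qed

\subsection{Proof of Theorem~\ref{t:estimator}}

\textbf{Step 1: part (i), and (b) implies (a).} By scaling, let $A_n\to A$ have norm one. Let $\pi_n\to\pi$ be equilibria of mixed logit markets for $\Phi_{A_n}$ with vanishing sizes. By (\ref{e:loss}), $\pi\in\St(A)$, so $\Sigma_\pi$ lies on the boundary of $\mathcal C$.

Put $B_n=B(\pi_n)$. If a subsequence converged to some $B$, the first-order condition would give $\Sigma_\pi=\Sigma_{\pi^B}$, an interior point. So $\|B_n\|\to\infty$. Since $\W_1(B_n)-\langle B_n,\Sigma_{\pi_n}\rangle\le\W_1(0)=0$, Lemma~\ref{l:log} yields
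\[
\ell_{\hat A(\pi_n)}(\pi_n)\le\frac{K+\frac{d_x}2\log(1+\|B_n\|)}{\|B_n\|}\to0 .
\]
Hence $\pi$ is stable for every limit point of $\hat A(\pi_n)$. Both claims follow by compactness.

\textbf{Step 2: (c) implies (b).} Let $A\neq B$ have norm one and share a stable matching. For $M=A+B$ we then have $\W_0(M)=\W_0(A)+\W_0(B)>0$ and $\St(M)=\St(A)\cap\St(B)$. Write $M=L'N$, with indices $s,t$ and Brenier map $T$. The matching
\begin{equation}\label{e:pi0}
\pi_0=\int P(\cdot\mid s)\otimes Q(\cdot\mid t=T(s))\,d\mu(s)
\end{equation}
belongs to $\St(M)$, hence to $\St(A)$. Under $\pi_0$, then, $AY$ is a function of $X$, while $Y$ given $X$ has a density on a translate of $\ker N$. So $\ker N\subset\ker A$. Symmetrically $\ker L\subset\ker A'$, and therefore $A=L'DN$ for a square matrix $D$. This matrix is not scalar. Otherwise $A$ and $B$ would be collinear, and $B=-A$ would contradict $M\ne0$.

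Let $H$ be the distributional Jacobian of $T$ on the interior of $L\X$. It is symmetric and positive semidefinite. The map $T$ is also optimal for the utility $s'Dt$, so $s\mapsto D\,T(s)$ is a gradient, and the product $DH$ is symmetric.

If $Hv=0$, then $v'T$ is constant, which forces $v=0$ because $\nu$ has a density. By summing finitely many nonnegative test functions, we thus obtain one against which $H$ integrates to a positive definite matrix $\bar H$. Then $D$ is similar to the symmetric matrix $\bar H^{-1/2}(D\bar H)\bar H^{-1/2}$. So $GDG^{-1}$ is diagonal for some real $G$. Replacing $(L,N)$ by $((G')^{-1}L,\,GN)$, we may assume that $D$ is diagonal.

Symmetry of $H$ and $DH$ now gives $H_{kl}=0$ whenever $D_{kk}\ne D_{ll}$. Put the coordinates belonging to one eigenvalue of $D$ in a first group, and the others in a second. The sections of $L\X$ are convex, hence connected, so $T(s)=(T_1(s_1),T_2(s_2))$ almost everywhere. Each $T_k$ has a symmetric positive semidefinite Jacobian on a convex domain. It is therefore the gradient of a convex function, and the populations split.

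\textbf{Step 3: (a) implies (c).} Suppose that the populations split, and put $s=LX$, $t=NY$ and $T=(T_1,T_2)$. For $0<\theta<1$, let $A_\theta=\theta L_1'N_1+(1-\theta)L_2'N_2$. These matrices are pairwise non-proportional. Each is maximized exactly by the matchings with $t=T(s)$, and admits a Lipschitz payoff $\beta_\theta(t)$ for women.

Give women no tastes. Give a man no tastes with probability $1-p$. With probability $p$, let him draw $\omega\sim\nu$ and have the taste $-K|Ny-\omega|$, where $K$ exceeds the Lipschitz constant in $t$ of $\theta s_1't_1+(1-\theta)s_2't_2-\beta_\theta(t)$. Facing the payoffs $\beta_\theta$, such a man strictly prefers $t=\omega$, and almost every other man strictly prefers $t=T(s)$. These choices clear the market. By duality, at $\sigma=0$ every equilibrium gives $(s,t)$ the distribution
\[
(1-p)\,\mathrm{Law}(s,T(s))+p\,\mu\otimes\nu .
\]

For $\sigma>0$, redraw $X$ from $P(\cdot\mid s)$ and $Y$ from $Q(\cdot\mid t)$, independently. This preserves feasibility and the expectation in (\ref{e:gain}), and does not increase the information terms. By uniqueness it leaves the equilibrium unchanged. Lemma~\ref{l:cont} then shows that as $\sigma\downarrow0$ the equilibrium converges to
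\[
\pi_p=(1-p)\pi_0+p\,P\otimes Q,
\]
with $\pi_0$ as in (\ref{e:pi0}). This limit does not depend on $\theta$. Its cross-covariance $(1-p)\Sigma_{\pi_0}$ is nonzero and interior to $\mathcal C$, so the estimate converges to $\hat A(\pi_p)$.

The size is $\sigma+O(p)$, and this remains true after dividing all utilities by $\|A_\theta\|$. For every $\tau>0$, therefore, $e(\tau)$ is at least half the distance between $A_{1/3}/\|A_{1/3}\|$ and $A_{2/3}/\|A_{2/3}\|$.

\textbf{Step 4: part (iii).} The pairs of densities form a complete metric space, in which the almost everywhere positive ones form a dense $G_\delta$. Let $Z_m$ be the set of pairs which split with maps $L$ and $N$ whose singular values lie in $[1/m,m]$. Splitting with $(L,N)$ means that $L_1'N_1$ and $L_2'N_2$ share a stable matching. This property passes to limits, so $Z_m$ is closed. By Baire's theorem it suffices to show that $Z_m$ has empty interior.

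Brenier maps are invertible, so splitting implies
\begin{equation}\label{e:mi}
I(L_1X;L_2X)=I(N_1Y;N_2Y).
\end{equation}
Given a pair of densities, first perturb $Q$ so that its density is bounded. For the maps $N$ under consideration, $NY$ has uniformly bounded density and support. The right side of (\ref{e:mi}) is therefore uniformly bounded.

Next, let $\gamma$ be an atomless distribution on a small arc of the curve $z\mapsto x_0+(z,z^2,\dots,z^{d_x})$ in the interior of $\X$. A nonzero linear form takes each value finitely many times on this arc. Under $(1-\varepsilon)P+\varepsilon\gamma$, the variables $L_1X$ and $L_2X$ are thus atomless, and the image of the arc has finite sections. This image is null for the product of the marginals and has positive mass. So the left side of (\ref{e:mi}) is infinite for every $L$.

Mutual information is weakly lower semicontinuous, and $L$ ranges over a compact set. If we replace $\gamma$ by a sufficiently fine mollification, the left side of (\ref{e:mi}) exceeds the right side for all $L$ and $N$. We obtain a pair outside $Z_m$, having moved $P$ by at most $2\varepsilon$ in $L^1$. \qed

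\subsection{Proof of Theorem~\ref{t:rate}}

In this proof $y=T(x)$ denotes the stable matching, so that $A\,T=\nabla\varphi$ with $\varphi$ convex.

(i) We may assume that $\tau$ is small. Write $\ell=\ell_A(\pi)$, $\hat A=\hat A(\pi)$ and $\hat\ell=\ell_{\hat A}(\pi)$.

\textbf{Step 1.} We show that $\ell\le K\tau$. As $T$ is bi-Lipschitz, $\varphi$ and its conjugate $\varphi^*$ are strongly convex on $\X$ and $A\Y$. For any matching $\gamma$, therefore,
\begin{equation}\label{e:quad}
\ell_A(\gamma)=\E_\gamma[\varphi(X)+\varphi^*(AY)-X'AY]\ge c\,\E_\gamma|Y-T(X)|^2 .
\end{equation}
The conditional entropy of $Y$ given $X$ is at most the entropy of a normal vector with the second moment of $Y-T(X)$. Hence
\begin{equation}\label{e:info}
I_\gamma(X;Y)\ge\tfrac d2\log(1/\ell_A(\gamma))-K .
\end{equation}
For $\sigma>0$, (\ref{e:loss}) and (\ref{e:info}) give $\ell\le K\tau+\sigma\frac d2\log(\ell/\sigma)\le K\tau+\ell/2$. For $\sigma=0$ we already know that $\ell\le2\tau$.

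\textbf{Step 2.} We show that $\hat\ell\le K\ell$. Note that $\ell>0$. Maximizing over $\gamma$ and using (\ref{e:info}) gives $\W_1(A/\ell)\le\W_0(A/\ell)+\frac d2\log\ell+K$. Let $\beta=\|B(\pi)\|$. Compare the minimizer $B(\pi)$ with $A/\ell$ and apply Lemma~\ref{l:log}:
\[
0\le\beta\hat\ell\le K+\tfrac d2\log\big(\ell(1+\beta)\big).
\]
Thus $\ell(1+\beta)\ge c$. Since $\ell$ is small, $\beta\ge1$ and $\ell\beta\ge c/2$. It follows that $\hat\ell/\ell\le[K+\frac d2\log(2\ell\beta)]/(\ell\beta)\le K$.

\textbf{Step 3.} Let $q(M)$ be the $L^2(P)$ distance from the field $M\,T$ to the space of gradients of Lipschitz functions. This is a seminorm with $q(A)=0$. If $q(M)=0$, then $M\,T$ has a bounded symmetric Jacobian. For small $\varepsilon$, $(A+\varepsilon M)T$ is then the gradient of a convex function, so $T$ is stable for $A+\varepsilon M$. By hypothesis $M$ is a multiple of $A$. Hence $q(M)\ge c\,\mathrm{dist}(M,\R A)$.

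Take $\gamma\in\St(A+\hat A)$. It minimizes $\ell_A+\ell_{\hat A}$, so $\ell_A(\gamma)\le\ell+\hat\ell\le K\tau$. Under $\gamma$, $(A+\hat A)Y$ is the gradient at $X$ of a Lipschitz convex function. By (\ref{e:quad}),
\[
q(\hat A)^2=q(A+\hat A)^2\le4\,\E_\gamma|Y-T(X)|^2\le K\tau .
\]
So $\hat A$ is within $K\sqrt\tau$ of $A$ or of $-A$. The second case is excluded for small $\tau$, because $\hat\ell\le K\tau$ while $\ell_{-A}(\pi)=\W_0(-A)+\W_0(A)-\ell$.

(ii) Below, $K$ and the $O(\cdot)$ terms depend only on $d$, and $\varepsilon>0$ is a small constant.

\textbf{Step 1: the populations.} Let $P$ be uniform on $[-\frac12,\frac12]^d$. Let $\varphi$ be a smooth perturbation of $|x|^2/2$, compactly supported inside the cube, whose Hessians are within $\varepsilon$ of $I_d$ and span the symmetric matrices. This is the spanning condition of Peyr\'e, Poon and Tron (2026). It is obtained by prescribing different quadratic forms on disjoint balls. Let $T=\nabla\varphi$ and let $Q$ be the image of $P$ under $T$. If $M\,T$ is a gradient, then $M$ is symmetric and commutes with all symmetric matrices, so it is scalar. The hypotheses thus hold for $A=I_d/\sqrt d$. We rescale utilities and work near $I_d$.

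\textbf{Step 2: the tastes.} Cut the cube into cells of side $h=1/n$, and let $w(x)$ be the center of the cell containing $x$. Let $\Psi$ be a $1$-periodic antiderivative, vanishing at $0$, of the triangular wave with range $[-\frac12,\frac12]$ and slopes $\pm2$. Let $\omega$ and $\eta$ be uniform on $[0,1]^d$, and put
\[
\psi_\eta(x)=\frac{h^2}\varepsilon\sum_k\Psi\Big(\frac{\varepsilon x_k}h+\eta_k\Big),\qquad x_w^\eta=w+\nabla\psi_\eta(w).
\]
The field $\nabla\psi_\eta$ is $O(h)$ and $2\varepsilon$-Lipschitz. For each center $w$, the point $x_w^\eta$ is uniform on the cell of $w$. We discard the null set of $\eta$ for which one of these points lies on a cell boundary. The points of the set $G_\eta=\{x^\eta_w\}_w$ are at least $h/2$ apart. Writing $z=T^{-1}(y)$, define
\[
\zeta(\eta,x)=\psi_\eta(x)-\kappa1\{x\notin G_\eta\},\qquad\xi(\omega,y)=\psi_\omega(w(z))-\kappa1\{z\notin G_\omega\}.
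\]

\textbf{Step 3: the payoffs.} Let $\|M-I_d\|\le\varepsilon h$. Write $w=w(z)$ and $x_*=x_w^\eta$. Let $\bar\psi_\omega(x)$ be the first-order Taylor expansion of $\psi_\omega$ at $w(x)$, evaluated at $x$. Put
\begin{align*}
u(x,\omega)&=\varphi(x)+\bar\psi_\omega(x),\\
v(y,\eta)&=x_*'My+\psi_\eta(x_*)-\varphi(x_*)-(z-w)'(x_*-w).
\end{align*}
With $\alpha=\varphi+\psi_\omega-\psi_\eta$, the quantity $\Delta=u+v-x'My-\psi_\eta(x)-\psi_\omega(w)$ equals
\begin{multline*}
[\alpha(x)-\alpha(x_*)-(x-x_*)'My]+[\bar\psi_\omega(x)-\psi_\omega(x)]\\
+[\psi_\omega(x_*)-\psi_\omega(w)-(z-w)'(x_*-w)].
\end{multline*}
The Hessian of $\alpha$ is at least $I_d/2$. The first bracket is therefore at least $\frac14|x-x_*|^2-g|x-x_*|$, where $g=|\nabla\alpha(x_*)-My|$. We always have $g=O(h)$, and the other brackets are $O(h^2)$. So $\Delta\ge-Kh^2$, and we set $\kappa=2Kh^2$.

Suppose now that $z\in G_\omega$. Then $z-w=\nabla\psi_\omega(w)$, so the last two brackets are $O(\varepsilon h^2)$, and they cancel when $x=x_*$. Moreover
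\[
y-T(x_*)=z-x_*+O(\varepsilon h)=\nabla\psi_\omega(x_*)-\nabla\psi_\eta(x_*)+O(\varepsilon h),
\]
so $g=O(\varepsilon h)$. Hence $\Delta=0$ if $x=x_*$. If $x$ is any other point of $G_\eta$, then $|x-x_*|\ge h/2$, and $\Delta>0$ provided $\varepsilon$ is small.

We conclude that $u+v\ge x'My+\xi+\zeta$, with equality exactly when $z\in G_\omega$ and $x=x_*$. Equality is feasible: draw $w$, $\omega$ and $\eta$ uniformly and independently, and put $X=x_w^\eta$ and $Y=T(x_w^\omega)$. Every maximizer of (\ref{e:gain}) therefore achieves equality, and so satisfies $Y=T(x^\omega_{w(X)})$. This determines the equilibrium, which has a density and does not depend on $M$. The size is at most $Kh^2/\varepsilon$, and (ii) follows. \qed

\subsection{Proof of Theorem~\ref{t:index}}

(i) Append $s(x)$ and $t(y)$ to the vectors of attributes, so that $\Phi$ is continuous and Lemma~\ref{l:mix}(i) applies. We may assume that $z\in[0,1]$, and represent $w$ as a function of $(z,b)$ with $b$ uniform and independent of $z$. Cut the unit square into $4^m$ dyadic cells. Number those of positive mass $k=1,\dots,n$, first by $z$ and then by $b$. Let $p_k$ be their masses, and let $P_k$ and $Q_k$ be the conditional distributions of $X$ and $Y$. By martingale convergence, $\sum p_kP_k\otimes Q_k\to\pi$ as $m\to\infty$. It suffices to attain this finite mixture.

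The distribution of $s$ under $P_k$ is atomless. It is the same for cells in the same interval of $z$, and is therefore stochastically nondecreasing in $k$. Draw $i$ uniformly on $[0,1]$, and draw $x_k$ from $P_k$ conditionally on $s$ having rank $i+\delta k$ modulo one. Then $x_k\sim P_k$. Construct $y_k\sim Q_k$ in the same way, independently, from a uniform variable $j$.

Let $\tilde P$ give mass $p_k$ to $x_k$, and let $\tilde Q$ give mass $p_k$ to $y_k$. When $i,j<1-\delta n$, both $s(x_k)$ and $t(y_k)$ are strictly increasing in $k$, so the unique stable matching pairs $x_k$ with $y_k$. The mean of this pairing is $\sum p_kP_k\otimes Q_k$. Apply Lemma~\ref{l:mix}(i) and let $\delta\to0$.

(ii) Any matching $\pi$ is a limit of mixtures $\sum_{C,D}\pi(C\times D)\,P(\cdot\mid C)\otimes Q(\cdot\mid D)$ over finite partitions into small cells. The distributions of $X_1$ given the cells $C$ are atomless and finitely many. By Lyapunov's convexity theorem, any Borel set can be cut into two halves of equal mass for all of them at once. Repeated bisection yields a function $s(x_1)$ which is uniform on $[0,1]$ given every $C$. Construct $t(y_1)$ likewise, and apply (i) with $w=(C,D)$ and $z$ constant. \qed

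\subsection{Proof of Theorem~\ref{t:gauss}}

Rotate the attributes so that $U=V=I_d$. Define $c_k\in(0,1)$ by $c_k/(1-c_k^2)=\Lambda_{kk}$, and let $C=\mathrm{diag}(c_k)$. The normal matching with cross-covariance $C$ has log-density $x'By$ up to functions of $x$ alone and of $y$ alone, so it is $\pi^B$. Define
\[
H_{kl}=\frac{a_ka_l}{c_k+c_l}=\int_0^\infty a_ke^{-c_kz}\,a_le^{-c_lz}\,dz .
\]
This Cauchy matrix is familiar from balanced realizations of linear systems (Ober, 1987). It is the Gram matrix of linearly independent functions, so it is positive definite. It satisfies $CH+HC=aa'$.

Take $\sigma$ so small that $R=I_d-C^2-\frac\sigma2H^{-1}$ is positive definite. Let $\omega=Hw$ and $\eta=H\tilde w$, where $w$ and $\tilde w$ have distribution $\mathcal N(0,R)$. Then
\[
\Phi(x,y)+\omega'y+\eta'x=(Cx+w)'Hy+(Cy+\tilde w)'Hx .
\]
Write $|v|_H^2=v'Hv$. Up to terms which are the same for all feasible couplings, the social gain (\ref{e:gain}) is minus the sum of
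\[
\tfrac12\E|Y-CX-w|_H^2+\tfrac\sigma2I(X,w;Y)
\]
and the symmetric expression for women.

For $\sigma>0$, the displayed expression is a constant plus $\sigma/2$ times the expected relative entropy of the distribution of $Y$ given $(X,w)$ with respect to $\mathcal N(CX+w,\frac\sigma2H^{-1})$. It is minimal exactly when these two distributions coincide. For $\sigma=0$ it is minimal exactly when $Y=CX+w$. In both cases $Y$ given $X$ is then $\mathcal N(CX,I_d-C^2)$, so that $Y\sim Q$ and $(X,Y)\sim\pi^B$. The same holds for women, and the two minimizers can be glued along $\pi^B$. Hence $\pi^B$ is the unique equilibrium, which proves (i).

When $B$ is replaced by $\beta B$ with $\beta\to\infty$, we have $C\to I_d$ and $H$ remains bounded. The covariance $HRH$ of the tastes is at most $H(I_d-C^2)H$, which tends to zero. This proves (ii). \qed

\end{document}
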